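# THE IDENTITY IS THE ONLY WEAKLY CONTINUOUS MONOTONE SURJECTION OF A TYPICAL BOUNDED CLOSED CONVEX SET IN INFINITE-DIMENSIONAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which convex sets admit a nontrivial change of variable of the kind used in generalized variational inequalities. We prove that for a Baire typical bounded closed convex subset $C$ of an infinite-dimensional real Hilbert space, the identity is the only weakly continuous monotone operator from $C$ onto $C$. The same holds for a typical symmetric set of this kind. We also show that, for an open dense family of pairs of bounded closed convex sets, no weakly continuous monotone operator maps either set onto the other.

**Keywords:** Generalized variational inequality, monotone operator, weak continuity, convex body, Baire category.

**MSC2020:** 47H05, 47J20, 52A07, 54E52.

## 1. Introduction

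Throughout, $H$ is an infinite-dimensional real Hilbert space, not necessarily separable, and $B$ is its closed unit ball. Given a nonempty closed convex set $C\subset H$ and operators $f:C\to H$, $\varphi:C\to C$, the generalized variational inequality, which goes back to Noor [8], asks for $x^\dagger\in C$ with
$$\langle f(x^\dagger),\varphi(x)-\varphi(x^\dagger)\rangle\ge0,\quad\forall x\in C.\tag{1}$$
The choice $\varphi=I$ gives the classical problem of Stampacchia [9],
$$\langle f(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C.\tag{2}$$

Yao and Zhu [11] solve (1), together with a second variational inequality and a fixed point problem, under the following hypothesis.

**(C2)** The operator $\varphi$ maps $C$ onto $C$, is strongly monotone, and is weakly continuous.

Weak continuity means, in their proof and here, that $x_n\rightharpoonup x$ implies $\varphi(x_n)\rightharpoonup\varphi(x)$. To see how much generality (1) then adds to (2), one has to answer a prior question: *does every closed convex set with interior points carry an operator $\varphi\ne I$ satisfying* (C2)?

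There are reasons to expect that it does. If $x_0+rB\subset C$ and $\|e\|=1$, then
$$\varphi(x)=x+\tfrac12\max\{r-\|x-x_0\|,0\}\,e\tag{3}$$
is a bi-Lipschitz strongly monotone bijection of $C$. This settles the question in finite dimensions, but (3) is not weakly continuous in $H$. The ball $B$ carries small rotations, which satisfy (C2). Moreover, if $H$ is separable, Keller's theorem [6] shows that every bounded closed convex set with interior points is, in its weak topology, homeomorphic to the Hilbert cube. It therefore has a transitive group of weak homeomorphisms.

The closest rigidity results known to us concern linear maps. Davis [2], Bellenot [1] and Jarosz [5] constructed, in increasing generality, norms whose only surjective linear isometries are $\pm I$. Our result does not contain theirs, since we assume monotonicity. On the other hand, it covers nonlinear and even multi-valued operators, with no prescribed modulus of continuity. Typical convex sets have been studied since Klee [7]; see the survey [4]. Category theorems on monotone operators, such as Fitzpatrick's [3], describe a given operator at a typical point. Here we describe all operators on a typical set.

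Our purpose is to show that the answer to the question is negative for most sets, even when strong monotonicity is weakened to monotonicity. In the space of nonempty bounded closed convex subsets of $H$, with the Hausdorff metric, we prove the following.

- For a residual family of sets $C$, the only weakly continuous monotone operator from $C$ onto $C$ is $I$ (Theorem 3.1).
- For an open dense family of pairs $(C,C')$, there is no such operator from $C$ onto $C'$ (Theorem 3.2).
- The sets carrying an operator $\varphi\neq I$ with (C2) are nevertheless dense (Proposition 3.1).

The proof attaches small infinite-dimensional flat discs to the boundary of a round set. The discs are parallel to the members of a strictly increasing chain of subspaces. A weakly continuous monotone surjection cannot carry a disc to one that is lower in the chain. Neither can its inverse, so the discs stay nearly in place. Marking a boundary by small distinguishable perturbations is an idea we take from the linear theory [1]. The accumulation of weakly null increments in Lemma 2.2 is in the spirit of the Szlenk index [10].

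## 2. Preliminaries

Let $\mathcal C$ be the family of nonempty bounded closed convex subsets of $H$, and let $\mathcal C_s=\{C\in\mathcal C:C=-C\}$. These sets are weakly compact, so $\mathcal C$ is closed under Minkowski sums. Write $h_C(v)=\max_{x\in C}\langle x,v\rangle$. Both $\mathcal C$ and $\mathcal C_s$ are complete in the Hausdorff metric
$$d(C,C')=\sup_{\|\nu\|=1}|h_C(\nu)-h_{C'}(\nu)|.$$
A property is *typical* if it holds on a dense $G_\delta$ set. Comparing support functions gives, for $C,K\in\mathcal C$,
$$d(C,K+\beta B)\le\delta\le\beta\ \Longrightarrow\ K+(\beta-\delta)B\subset C\subset K+(\beta+\delta)B.\tag{4}$$
In particular, the sets with interior points form an open dense subset of $\mathcal C$ and of $\mathcal C_s$.

For a unit vector $\nu$, $s\ge0$ and $x\in H$, define the *slice* and the *depth*
$$S_C(\nu,s)=\{y\in C:\langle y,\nu\rangle\ge h_C(\nu)-s\},\qquad \rho_C(x)=\inf_{\|\nu\|=1}\big(h_C(\nu)-\langle x,\nu\rangle\big).$$
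The depth is $1$-Lipschitz in $x$ and in $C$. For $r\ge0$, we have $\rho_C(x)\ge r$ if and only if $x+rB\subset C$. If $C\subset MB$, then
$$S_C(\nu,s)\subset S_C(\nu',s+2M\|\nu-\nu'\|).\tag{5}$$

We use three further notions.

- For $C,C'\in\mathcal C$, let $\mathcal G(C,C')$ consist of the sequentially weakly closed sets $G\subset C\times C'$ that have domain $C$ and range $C'$ and are *monotone*, that is,
$$\langle x_1-x_2,y_1-y_2\rangle\ge0,\quad\forall (x_1,y_1),(x_2,y_2)\in G.$$
Put $G(x)=\{y:(x,y)\in G\}$. The inverse relation $G^{-1}$ belongs to $\mathcal G(C',C)$. The graph of any weakly continuous monotone operator from $C$ onto $C'$ belongs to $\mathcal G(C,C')$.

- Let $V$ be a closed subspace, with orthogonal projection $P_V$. A point $y\in C$ is *$(V,\varepsilon)$-thin in $C$* if
$$\limsup_{n\to\infty}\operatorname{dist}(y_n-y,V)\le\varepsilon\quad\text{whenever } y_n\in C,\ y_n\rightharpoonup y.$$
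This property persists when $V$ or $\varepsilon$ is enlarged. It is unchanged when $V$ is replaced by $V\cap m^\perp$, $m\in H$, because $P_V-P_{V\cap m^\perp}$ has rank at most one.

- For $c>0$, a set $K\in\mathcal C$ is *$c$-round* if for each unit vector $\nu$ there is $p(\nu)\in K$ with
$$\langle p(\nu)-x,\nu\rangle\ge c\|x-p(\nu)\|^2,\quad\forall x\in K.\tag{6}$$
We call $K$ *round* if this holds for some $c$. The point $p(\nu)$ is unique, and maximizing over $x$ gives
$$h_K(\nu+z)\le h_K(\nu)+\langle p(\nu),z\rangle+\frac{\|z\|^2}{4c},\quad\forall z\in H.\tag{7}$$

**Lemma 2.1.** *The round sets are dense in $\mathcal C$, and the symmetric round sets are dense in $\mathcal C_s$.*

*Proof.* Let $K_0\in\mathcal C$ and $K_0\subset RB$, with $R>0$. For small $\theta>0$, set
$$\psi(x)=\operatorname{dist}(x,K_0)+\theta\|x\|^2,\qquad K=\{x:\psi(x)\le\theta R^2\}.$$
Then $K_0\subset K\subset(K_0+\theta R^2B)\cap RB$, and $K$ is symmetric if $K_0$ is. For $x,y\in K$, we have $\psi(\frac{x+y}2)\le\theta R^2-\frac\theta4\|x-y\|^2$. When $\theta$ is small, $\psi$ is $2$-Lipschitz on $(R+1)B$ and $\frac\theta8\|x-y\|^2\le1$. Hence
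$$\tfrac{x+y}2+\tfrac\theta8\|x-y\|^2B\subset K.$$
Taking for $y$ a maximizer of $\langle\cdot,\nu\rangle$ on $K$ gives (6) with $c=\theta/4$. □

For the next two lemmas, fix $M,\beta>0$. Let $\mathcal R(\varepsilon)$ be the family of $C\in\mathcal C$ such that $C\subset MB$ and $d(C,K+\beta B)\le\varepsilon$ for some $K\in\mathcal C$. The constants in these lemmas depend on $M$ and $\beta$, but not on the sets or on the relation.

**Lemma 2.2.** *For each $a>0$ there is $\varepsilon=\varepsilon_1(a)>0$ with the following property. Let $C,C'\in\mathcal R(\varepsilon)$ and $G\in\mathcal G(C,C')$, and let $(x_n,y_n)\in G$ converge weakly to $(x,y)$. If $\limsup\|x_n-x\|\le\varepsilon$, then $\limsup\|y_n-y\|\le a$.*

*Proof.* Take an integer $N>5M^2/a^2$, and put
$$\Lambda=1+\frac{4M}a,\qquad\varepsilon=\frac{\beta}{50\Lambda^{2N}},\qquad t_j=5\varepsilon\Lambda^j(\Lambda-1).$$
Suppose the conclusion fails. After passing to a subsequence, $\|x_n-x\|\le2\varepsilon$ and $\|y_n-y\|>a$ for all $n$. The unit vectors $e_n=(y_n-y)/\|y_n-y\|$ are weakly null. For $u\in C$, let
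$$\mu(u)=\min\{\|v\|^2:v\in G(u)\}\le M^2.$$

By (4), there is $k\in H$ with $\|x-k\|\le\beta+\varepsilon$ and $k+(\beta-\varepsilon)B\subset C$. We construct $u_0,\dots,u_N\in C$ such that
$$\|u_j-x\|+2\varepsilon\le5\varepsilon\Lambda^j,\qquad\|u_j-k\|^2\le(\beta-2\varepsilon)^2+2\sum_{i<j}t_i^2,\qquad\mu(u_j)\ge\frac{ja^2}5.\tag{8}$$
For $j\le N$, the middle inequality already ensures membership in $C$, since
$$(\beta-2\varepsilon)^2+2\sum_{i<N}t_i^2\le(\beta-2\varepsilon)^2+\varepsilon\beta\le(\beta-\varepsilon)^2.$$

Let $u_0$ be the point of $k+(\beta-2\varepsilon)B$ nearest to $x$. It satisfies (8).

Suppose that $u_j$ has been found, with $j<N$. Since $e_n\rightharpoonup0$, the point $u_j+t_je_n$ satisfies the first two inequalities of (8), with $j+1$ in place of $j$, for all large $n$. Choose $v_n\in G(u_j+t_je_n)$ of minimal norm. Along a subsequence, $v_n\rightharpoonup v\in G(u_j)$. Monotonicity yields
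$$0\le\langle v_n-y_n,u_j+t_je_n-x_n\rangle\le t_j\langle v_n-y_n,e_n\rangle+10M\varepsilon\Lambda^j,$$
that is, $\langle v_n-y_n,e_n\rangle\ge-a/2$. Therefore
$$\langle v_n-v,e_n\rangle=\langle v_n-y_n,e_n\rangle+\|y_n-y\|+o(1)\ge\frac a2+o(1).$$
It follows that
$$\mu(u_j+t_je_n)=\|v\|^2+\|v_n-v\|^2+o(1)\ge\mu(u_j)+\frac{a^2}4+o(1).$$
Thus $u_{j+1}=u_j+t_je_n$ satisfies (8) for a suitable $n$.

At the last step we obtain $\mu(u_N)>M^2$, a contradiction. □

**Lemma 2.3.** *For each $r>0$ there is $\varepsilon=\varepsilon_2(r)>0$ with the following property. Let $C,C'\in\mathcal R(\varepsilon)$ and $G\in\mathcal G(C,C')$. Let $V\subset W$ be closed subspaces with $W\cap V^\perp$ infinite-dimensional. If $x+r(B\cap W)\subset C$, then some $y\in G(x)$ is not $(V,\varepsilon)$-thin in $C'$.*

*Proof.* Put
$$b=\varepsilon_1(r/2),\qquad t=\min\{r,\varepsilon_1(b/4)\},\qquad\varepsilon=\min\Big\{t,\frac{tb}{16r}\Big\}.$$
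Then $\varepsilon\le b/16$ and $\varepsilon\le\varepsilon_1(b/4)$, so Lemma 2.2 is available with $a=r/2$ and with $a=b/4$. Suppose that every point of $G(x)$ is $(V,\varepsilon)$-thin.

Take an orthonormal sequence $(e_n)$ in $W\cap V^\perp$, and choose $y_n\in G(x+re_n)$. We may assume that $y_n\rightharpoonup y\in G(x)$. Set $w_n=y_n-y$. Lemma 2.2, applied to $G^{-1}$ with $a=r/2$, shows that $\limsup\|w_n\|>b$. As $y$ is thin, we may assume that $\|P_Vw_n\|\ge b/2$ for all $n$. The unit vectors $g_n=P_Vw_n/\|P_Vw_n\|$ lie in $V$ and are weakly null.

Choose $y_n'\in G(x+tg_n)$. We may assume that $y'_n\rightharpoonup y'\in G(x)$. Set $w'_n=y'_n-y'$. By Lemma 2.2, $\limsup\|w'_n\|\le b/4$. Monotonicity gives
$$0\le\langle y'_n-y_n,tg_n-re_n\rangle=t\langle w'_n,g_n\rangle-t\|P_Vw_n\|+r\langle w_n-w'_n,e_n\rangle+o(1).$$
Both $y$ and $y'$ are thin, and $e_n\perp V$. So the upper limit of the right side is at most
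$$\frac{tb}4-\frac{tb}2+2r\varepsilon\le-\frac{tb}8,$$
which is impossible. □

## 3. Main results

We first construct the sets near which rigidity will be proved. Fix $M,\beta,c>0$ and $\eta\in(0,1]$. Let $\mathcal K$ be the family of $c$-round sets $K$ with $K+4\beta B\subset MB$.

Let $\mathcal N$ be maximal among the symmetric subsets of the unit sphere whose distinct points are at distance at least $\eta$. Every unit vector is at distance less than $\eta$ from some point of $\mathcal N$. Order the pairs $\{m,-m\}\subset\mathcal N$ linearly, and write $\preceq$ and $\prec$ for the induced relations on $\mathcal N$. Thus $m\preceq m'\preceq m$ means that $m'=\pm m$.

The cardinality of $\mathcal N$ is at most the Hilbert dimension of $H$. By splitting an orthonormal basis, we obtain mutually orthogonal infinite-dimensional closed subspaces $E_m=E_{-m}$, one for each pair, whose closed span $F$ has infinite codimension. Put
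$$F_m=\overline{\operatorname{span}}\bigcup_{m'\preceq m}E_{m'},\qquad F_m^-=\overline{\operatorname{span}}\bigcup_{m'\prec m}E_{m'}.$$

**Construction 3.1.** *For $K\in\mathcal K$ and $0\le r\le\beta\eta/8$, with $p$ as in* (6), *define*
$$\begin{cases}K_r=\overline{\operatorname{conv}}\Big((K+\beta B)\cup\bigcup_{m\in\mathcal N}\big[p(m)+\beta m+r(B\cap F_m\cap m^\perp)\big]\Big),\\ D(K,r)=K_r+\beta B,\\ q(\nu)=p(\nu)+2\beta\nu\quad(\|\nu\|=1).\end{cases}$$

The set $D=D(K,r)$ is symmetric if $K$ is, and
$$K+2\beta B\subset D\subset K+(2\beta+r)B.\tag{9}$$
Consequently, $d(C,D)\le\delta\le\beta$ implies $C\in\mathcal R(\delta)$. The support function of $D$ is
$$h_D(v)=\max\Big\{h_K(v)+\beta\|v\|,\ \sup_{m\in\mathcal N}\gamma_m(v)\Big\}+\beta\|v\|,\tag{10}$$
where $\gamma_m(v)=\langle p(m)+\beta m,v\rangle+r\|P_{F_m\cap m^\perp}v\|$. For a unit vector $v$,
$$h_K(v)+\beta-\gamma_m(v)\ge\frac\beta2\|v-m\|^2-r\|v-m\|.$$
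Hence, for $v\ne0$,
$$\gamma_m(v)\text{ can be omitted from (10) unless }\Big\|\frac v{\|v\|}-m\Big\|<\frac{2r}\beta.\tag{11}$$
Since $2r/\beta<\eta$ and $\gamma_m(m)=h_K(m)+\beta$, we get
$$h_D(m)=\langle q(m),m\rangle,\quad\forall m\in\mathcal N.\tag{12}$$

**Lemma 3.1.** *There is $L>0$, depending only on $\beta$ and $c$, such that the following hold whenever $d(C,D(K,r))\le\delta\le\beta$ and $\|\nu\|=1$.*

(i) *If $r+\delta\le s$, then $\|y-q(\nu)\|\le L\sqrt s$ for all $y\in S_C(\nu,s)$.*

(ii) *Let $0<t\le\eta/8$ and $\delta\le t^2$. At most one $m\in\mathcal N$ satisfies $\|\nu-m\|<2t+2r/\beta$. Put $V=F_m$ if such an $m$ exists and $r>0$, and put $V=\{0\}$ otherwise. Then every $y\in S_C(\nu,t^2)$ is $(V,Lt)$-thin in $C$.*

*Proof.* (i) By (9), we can write $y=k+2\beta b+z$ with $k\in K$, $b\in B$ and $\|z\|\le r+\delta\le\min\{s,2\beta\}$. Also $\langle y,\nu\rangle\ge h_K(\nu)+2\beta-\delta-s$. Using (6), we obtain
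$$c\|k-p(\nu)\|^2+\beta\|b-\nu\|^2\le\langle p(\nu)-k,\nu\rangle+2\beta(1-\langle b,\nu\rangle)\le3s.$$
Thus $\|y-q(\nu)\|\le\big(\sqrt{3/c}+2\sqrt{3\beta}+\sqrt{2\beta}\big)\sqrt s$.

(ii) The uniqueness of $m$ follows from $2t+2r/\beta\le\eta/2$. It suffices to consider $y_n\in C$ with $y_n\rightharpoonup y$ and $\operatorname{dist}(y_n-y,V)\to a>0$. Let $e_n$ be the normalization of $P_{V^\perp}(y_n-y)$, and put $v_n=\nu+te_n$. Then
$$e_n\rightharpoonup0,\qquad\|v_n\|\to\sqrt{1+t^2}\le1+\frac{t^2}2,\qquad\Big\|\frac{v_n}{\|v_n\|}-\nu\Big\|\le2t.$$
If $V=\{0\}$, then (11) shows that no term $\gamma_{m'}$ is needed in $h_D(v_n)$. If $V=F_m$, only $\gamma_m$ can be needed, and $\gamma_m(v_n)\to\gamma_m(\nu)$ because $e_n\perp F_m$. In both cases, (7) and (10) give
$$\limsup_{n\to\infty}h_D(v_n)\le h_D(\nu)+\Big(\frac1{4c}+\beta\Big)t^2.$$
On the other hand,
$$h_D(v_n)+\delta\|v_n\|\ge\langle y_n,v_n\rangle\to\langle y,\nu\rangle+ta\ge h_D(\nu)-2t^2+ta.$$
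Since $\delta\|v_n\|\le2t^2$, we conclude that $a\le(4+\beta+\frac1{4c})t$. □

The next lemma shows that two nearby points close to the boundary cannot be related to points with a deep midpoint. It is essential that its constant does not depend on the radius $r$ of the discs.

**Lemma 3.2.** *For each $\tau>0$ there is $\varepsilon=\varepsilon_3(\tau)>0$, independent of $K$ and $r$, with the following property. Let $d(C,D(K,r))\le\varepsilon$, $C'\in\mathcal R(\varepsilon)$ and $G\in\mathcal G(C,C')$. Suppose that $(x_1,y_1),(x_2,y_2)\in G$, that $\|x_1-x_2\|\le\varepsilon$, and that $x_1\in S_C(\nu,\varepsilon)$ for some unit vector $\nu$. Then*
$$\rho_{C'}\Big(\frac{y_1+y_2}2\Big)<\tau.$$

*Proof.* Choose $t\in(0,\eta/8]$ with $Lt\le\varepsilon_2(\tau/2)$, and put
$$\varepsilon=\min\Big\{\beta,\ \varepsilon_2(\tau/2),\ \frac{t^2}{1+2M/\tau}\Big\}.$$
If the conclusion fails, then $z=\frac12(y_1+y_2)+\frac\tau2\nu$ satisfies $z+\frac\tau2B\subset C'$. For every $x\in G^{-1}(z)$, monotonicity gives
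$$0\le\langle x-x_1,z-y_1\rangle+\langle x-x_2,z-y_2\rangle=\tau\langle x-x_1,\nu\rangle+\langle x_1-x_2,z-y_2\rangle.$$
The last term is at most $2M\varepsilon$, so $x\in S_C(\nu,t^2)$. By Lemma 3.1(ii), every point of $G^{-1}(z)$ is therefore $(F,Lt)$-thin in $C$. This contradicts Lemma 2.3, applied to $G^{-1}$ with $V=F$, $W=H$ and radius $\tau/2$. □

We can now show that a disc is never carried lower in the chain. Put $\kappa=2+8M/\beta$.

**Lemma 3.3.** *For each $r\in(0,\beta\eta/8]$ there is $\delta=\varepsilon_4(r)\in(0,r]$ with the following property. Suppose that $K,K'\in\mathcal K$, $r'\in\{0,r\}$ and*
$$d(C,D(K,r))\le\delta,\qquad d(C',D(K',r'))\le\delta,\qquad G\in\mathcal G(C,C').$$
*Then $r'=r$, and for every $m\in\mathcal N$ there is $m'\succeq m$ such that $G$ meets $S_C(m,\kappa r)\times S_{C'}(m',\kappa r)$.*

*Proof.* Choose $t>0$ with $t\le r/\beta$, $t^2\le r$ and $Lt\le\varepsilon_2(r)$. Put
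$$\delta=\min\{t^2,\ \varepsilon_2(r),\ \varepsilon_3(t^2)/2\}.$$
Fix $m\in\mathcal N$, and let $x=q(m)-\delta m$, where $q$ is associated with $K$. By (4) and (12),
$$x+r(B\cap F_m\cap m^\perp)\subset K_r+(\beta-\delta)B\subset C,\qquad x\in S_C(m,2\delta)\subset S_C(m,\kappa r).$$

Apply Lemma 2.3 with $W=F_m\cap m^\perp$ and $V=F_m^-\cap m^\perp$. This is allowed because $W\cap V^\perp$ contains $E_m\cap m^\perp$. We obtain $y\in G(x)$ that is not $(F_m^-,Lt)$-thin in $C'$.

Lemma 3.2, with both pairs equal to $(x,y)$, gives $\rho_{C'}(y)<t^2$. Hence $y\in S_{C'}(\nu,t^2)$ for some unit vector $\nu$. The subspace that Lemma 3.1(ii) assigns to this slice cannot be contained in $F_m^-$. So $r'=r$, and that subspace is $F_{m'}$ with
$$m'\succeq m,\qquad\|\nu-m'\|<2t+\frac{2r}\beta\le\frac{4r}\beta.$$
By (5), $y\in S_{C'}(m',t^2+8Mr/\beta)\subset S_{C'}(m',\kappa r)$. □

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $\mathcal X$ be $\mathcal C$ or $\mathcal C_s$. For every $\varepsilon>0$ there is an open dense set $\mathcal O_\varepsilon\subset\mathcal X$ such that*
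$$\|x-y\|\le\varepsilon\quad\text{whenever } C\in\mathcal O_\varepsilon,\ G\in\mathcal G(C,C),\ (x,y)\in G.\tag{13}$$
*Consequently, for a typical $C\in\mathcal X$, the diagonal is the only member of $\mathcal G(C,C)$. In particular, the identity is the only weakly continuous monotone operator from $C$ onto $C$.*

*Proof.* Let $K\in\mathcal X$ be $c$-round, and let $\beta>0$. Choose $M$ with $K+4\beta B\subset MB$, and let $L$ be as in Lemma 3.1. Next choose $\eta\in(0,1]$ with $8L\sqrt{3M\eta}\le\varepsilon$, and put $\tau=\beta\eta^2/8$. Finally, choose $r\in(0,\beta\eta/8]$ so small that $s=\kappa r$ satisfies
$$s\le M\eta,\qquad s+2L\sqrt s\le\min\{\tau,\varepsilon_3(\tau)\}.\tag{14}$$
Put $\delta=\varepsilon_4(r)$, so that $r+\delta\le s$.

We shall prove the bound in (13) for every $C$ with $d(C,D(K,r))\le\delta$. Since $D(K,r)\in\mathcal X$ and $d(D(K,r),K)\le3\beta$, Lemma 2.1 then gives the open dense set $\mathcal O_\varepsilon$.

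Fix such a $C$ and $G\in\mathcal G(C,C)$. For $m,m'\in\mathcal N$, write $m\to m'$ if $G$ meets $S_C(m,s)\times S_C(m',s)$.

**Step 1.** *Each element of $\mathcal N$ has at most one successor and at most one predecessor under $\to$.*

Suppose that $m\to m_1$ and $m\to m_2$ with $m_1\ne m_2$. Let $(x_1,y_1)$ and $(x_2,y_2)$ be corresponding pairs in $G$. By Lemma 3.1(i), $\|x_1-x_2\|\le2L\sqrt s$. So (14) and Lemma 3.2 give $\rho_C(\frac{y_1+y_2}2)<\tau$.

However, $\|\frac{m_1+m_2}2\|\le1-\eta^2/8$. Hence the midpoint of $q(m_1)$ and $q(m_2)$ has depth at least $2\tau$ in $K+2\beta B$. From (9), Lemma 3.1(i) and (14), we get
$$\rho_C\Big(\frac{y_1+y_2}2\Big)\ge2\tau-\delta-L\sqrt s\ge\tau,$$
a contradiction. The statement on predecessors follows by applying this argument to $G^{-1}$.

**Step 2.** *We have $m\to m$ for all $m\in\mathcal N$.*

By Lemma 3.3, $m\to m'$ for some $m'\succeq m$. The same lemma, applied to $G^{-1}$ and $m'$, gives $m''\succeq m'$ with $m''\to m'$. Step 1 forces $m''=m$, so $m'=\pm m$.

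Suppose that $m\to-m$. The successor of $-m$ is also $m$ or $-m$, and Step 1 excludes the latter. Thus $-m\to m$. Let $(x_1,y_1)$ and $(x_2,y_2)$ correspond to $m\to-m$ and $-m\to m$, and put $w=q(m)-q(-m)$. Then $\|w\|\ge\langle w,m\rangle\ge4\beta$. By Lemma 3.1(i) and (14), the vectors $u=x_1-x_2$ and $v=y_1-y_2$ satisfy $\|u-w\|\le\beta$ and $\|v+w\|\le\beta$. Hence $\|u+v\|\le2\beta$ and $\|u-v\|\ge6\beta$. This gives $\langle u,v\rangle<0$, contrary to monotonicity.

**Step 3.** *For each $z\in C$ there is $(x',y')\in G$ with $\|x'-z\|\le\varepsilon/4$ and $\|y'-z\|\le\varepsilon/4$.*

First let $z$ be a boundary point. Then $\rho_C(z)=0$, so $z\in S_C(\nu,s)$ for some unit vector $\nu$. Choose $m\in\mathcal N$ with $\|\nu-m\|<\eta$. By Step 2, (5) and (14), there is $(x',y')\in G$ such that $x'$, $y'$ and $z$ all lie in $S_C(m,3M\eta)$. By Lemma 3.1(i), this slice has diameter at most $2L\sqrt{3M\eta}\le\varepsilon/4$.

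For arbitrary $z\in C$, take an orthonormal sequence $(e_n)$ and put $t_n=\max\{t\ge0:z+te_n\in C\}$. The numbers $t_n$ are bounded, so the boundary points $z+t_ne_n$ converge weakly to $z$. The pairs just found for these points have a weakly convergent subsequence. Its limit lies in $G$ and has the required property, by weak lower semicontinuity of the norm.

**Step 4.** *Conclusion.*

Let $(x,y)\in G$, and apply Step 3 to $z=\frac{x+y}2$. The inequality $\langle x-x',y-y'\rangle\ge0$ is equivalent to
$$\|(x-y)-(x'-y')\|\le\|2z-x'-y'\|.$$
The right side and $\|x'-y'\|$ are both at most $\varepsilon/2$. Therefore $\|x-y\|\le\varepsilon$, which proves (13).

By Baire's theorem, $\bigcap_{j\ge1}\mathcal O_{1/j}$ is a dense $G_\delta$ subset of $\mathcal X$. For $C$ in this set, every $G\in\mathcal G(C,C)$ is contained in the diagonal. Since $G$ has domain $C$, it equals the diagonal. □

For maps between two different sets, the obstruction holds on an open dense family.

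**Theorem 3.2.** *Let $H$ be an infinite-dimensional real Hilbert space.*

(i) *For all $(C,C')$ in an open dense subset of $\mathcal C\times\mathcal C$, no weakly continuous monotone operator maps $C$ onto $C'$ or $C'$ onto $C$.*

(ii) *For all $C$ in an open dense subset of $\mathcal C$, no weakly continuous monotone operator maps $C$ onto $B$ or $B$ onto $C$.*

*Proof.* Let $K$ and $K'$ be round, and let $\beta>0$. Choose $c$ and $M$ with $K,K'\in\mathcal K$, and take $\eta=1$ and $r=\beta/8$. Lemma 3.3 with $r'=0$ shows that $\mathcal G(C,C')$ is empty for all $(C,C')$ in a neighborhood of $(D(K,r),K'+2\beta B)$. Then $\mathcal G(C',C)$ is empty too. As $\beta$ is arbitrary, Lemma 2.1 gives (i). For (ii), take $\beta<1/2$ and the round set $K'=(1-2\beta)B$. □

Applying Theorem 3.1 with $\mathcal X=\mathcal C$ answers the question of the Introduction.

**Corollary 3.1.** *A typical $C\in\mathcal C$ has interior points, and $\varphi=I$ is the only operator on $C$ that satisfies* (C2). *On such a set and under* (C2), *problem* (1) *is problem* (2), *and Algorithm 3.1 of* [11] *coincides with its special case, Algorithm 3.3 of* [11].

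Applying it with $\mathcal X=\mathcal C_s$, near $B$, gives a renorming.

**Corollary 3.2.** *For every $\varepsilon>0$ there is a norm $|\cdot|$ on $H$ with $(1+\varepsilon)^{-1}\|x\|\le|x|\le(1+\varepsilon)\|x\|$ whose closed unit ball admits no weakly continuous monotone surjection onto itself other than $I$. Here monotonicity refers to the original inner product.*

In Corollary 3.1, the dense $G_\delta$ family cannot be replaced by an open one.

**Proposition 3.1.** *The sets carrying an operator $\varphi\ne I$ that satisfies* (C2) *are dense in $\mathcal C$.*

*Proof.* Let $K\in\mathcal C$, and choose a point at a small distance $\tau>0$ from $K$. After a translation, this point is $0$. Let $k_0$ be the point of $K$ nearest to $0$, and put
$$C=\{\lambda k:0\le\lambda\le1,\ k\in K\},\qquad\ell(x)=\langle x,k_0\rangle/\tau^2.$$
Then $C\in\mathcal C$, $d(C,K)\le\tau$, and $\ell\ge1$ on $K$. Hence $C\cap\{\ell\le1\}$ is the union of the segments $[0,z]$ with $z\in C$ and $\ell(z)=1$.

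The map $T(x)=\max\{1-\ell(x),0\}\,x$ is weakly continuous and Lipschitz on $C$. So $\varphi=I+\theta T$ is weakly continuous and strongly monotone for small $\theta\in(0,1)$. It fixes each point of $C\cap\{\ell\ge1\}$. On each of the segments above, it acts by the bijection $\lambda z\mapsto(\lambda+\theta\lambda(1-\lambda))z$. Thus $\varphi(C)=C$ and $\varphi\ne I$. □

**Remark 3.1.** None of the three hypotheses on the operator in Theorem 3.1 can be removed. Without weak continuity, (3) is a counterexample on every set with interior points. Without surjectivity, the homotheties $x\mapsto\frac12(x+x_0)$, $x_0\in C$, are counterexamples. Without monotonicity, one has $-I$ on symmetric sets and, for separable $H$, the weak homeomorphisms given by Keller's theorem.

Weak continuity is also needed in Theorem 3.2. If $x_0$ is an interior point of $C$ and $P_{C'}$ is the metric projection onto $C'$, then $x\mapsto P_{C'}(\lambda(x-x_0))$ is a Lipschitz monotone operator from $C$ onto $C'$ for all large $\lambda$.

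## REFERENCES

[1] S.F. Bellenot, *Banach spaces with trivial isometries*, Israel J. Math., **56**(1986), 89–96.

[2] W.J. Davis, *Separable Banach spaces with only trivial isometries*, Rev. Roumaine Math. Pures Appl., **16**(1971), 1051–1054.

[3] S.P. Fitzpatrick, *Continuity of nonlinear monotone operators*, Proc. Amer. Math. Soc., **62**(1977), 111–116.

[4] P.M. Gruber, *Baire categories in convexity*, in: Handbook of Convex Geometry, North-Holland, Amsterdam, 1993, 1327–1346.

[5] K. Jarosz, *Any Banach space has an equivalent norm with trivial isometries*, Israel J. Math., **64**(1988), 49–56.

[6] O.-H. Keller, *Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum*, Math. Ann., **105**(1931), 748–758.

[7] V. Klee, *Some new results on smoothness and rotundity in normed linear spaces*, Math. Ann., **139**(1959), 51–63.

[8] M.A. Noor, *General variational inequalities*, Appl. Math. Lett., **1**(1988), 119–121.

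[9] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris, **258**(1964), 4413–4416.

[10] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math., **30**(1968), 53–61.

[11] Z. Yao and Z. Zhu, *Analysis of an iterative algorithm for solving generalized variational inequalities and fixed point problems*.
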